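\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\Rge}{\R_{\ge 0}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\sg}{\sigma}
\newcommand{\dee}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

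\title{\LARGE \bf
Viscosity CBFs Beyond Lipschitz Dynamics: Characterizing the Barrier Guarantee and Its Sharp Regularity Threshold
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
For Lipschitz control systems, Hirsch, Fisac, and Herbert identified viscosity control barrier functions (CBFs) with time-invariant control barrier value functions (CB-VFs) and with the continuous functions that provide the Barrier Guarantee.
We determine what becomes of this theorem when the dynamics are merely continuous and the guarantee is required of every trajectory of a sampled controller.
We assume compact input sets and no finite escape time, and we allow disturbances whose sets of velocities are convex.
The Barrier Guarantee remains equivalent to time-invariance of the CB-VF.
It holds exactly for the viscosity CBFs that can be approximated locally by Lipschitz ones, at an arbitrarily small cost in decay rate.
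If the dynamics and the CBF have concave moduli of continuity $\om$ and $\sg$, the guarantee holds once the decay rate is increased by $\liminf_{r\to0}\sg(r)/\int_0^r \mathrm{d}s/\om(s)$, and no smaller increase works in general.
In particular, the original equivalence holds throughout a pair of H\"older classes if and only if the two exponents sum to more than one.
When they sum to less than one, it fails even for a planar system with a unique trajectory for every measurable input.
\end{abstract}

\section{Introduction}

A control barrier function (CBF) certifies safety through a differential inequality \cite{Ames}, whereas Hamilton-Jacobi reachability does so through a value function \cite{Mitchell}.
The control barrier value function (CB-VF) of \cite{Choi} has features of both.
Hirsch, Fisac, and Herbert made the connection exact in Theorem 2 of \cite{HFH}.
They showed that a continuous $h\ge0$ satisfies the CBF inequality in the viscosity sense if and only if its CB-VF is time-invariant, and if and only if it provides the \emph{Barrier Guarantee}, meaning that the control can keep $h$ from decaying faster than a prescribed rate $\al$.

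That theorem asks nothing of $h$ beyond continuity, but it needs an undisturbed Lipschitz system and a locally Lipschitz $\al$.
Subsequent work that draws on it also takes the dynamics to be locally Lipschitz \cite{Hess}.
Models with square-root flow laws or fractional-power feedback terms violate this assumption.
The proof in \cite{HFH} does not carry over to continuous dynamics, because it relies on uniqueness for a Hamilton-Jacobi partial differential equation (HJ-PDE).

In this work, we treat continuous dynamics without finite escape time.
We allow disturbances, subject to a convexity assumption, and any continuous rate that is positive away from zero.
We first characterize the continuous functions that provide the Barrier Guarantee (Theorem \ref{thm:main}).
They are still the time-invariant CB-VFs, and they always admit a sample-and-hold state feedback.
However, they can form a proper subclass of the viscosity CBFs, which we call \emph{regular}.

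We then find when the two classes agree.
If the dynamics have modulus of continuity $\om$ and $h$ has modulus $\sg$, both concave, the deciding quantity is
\begin{equation}\label{eq:kappa}
\kappa(\om,\sg)=\liminf_{r\to0^+}\frac{\sg(r)}{G_\om(r)},
\quad G_\om(r)=\int_0^r\frac{\mathrm{d}s}{\om(s)}.
\end{equation}
When it is finite, a viscosity CBF with rate $\al$ provides the Barrier Guarantee with rate $\al+\kappa(\om,\sg)$ (Corollary \ref{cor:defect}).
This constant is optimal for every pair of moduli (Theorem \ref{thm:sharp}).
The theorem of \cite{HFH} falls under the case of linear $\om$, where $G_\om=\infty$.
Uniqueness of trajectories cannot replace the condition on the moduli.
For each $\om$ with $G_\om$ finite, we construct a well-posed planar system and a viscosity CBF whose safe set every trajectory eventually leaves (Theorem \ref{thm:cantor}).

Several earlier results are close to ours.
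For Lipschitz dynamics, the link between viscosity inequalities and monotonicity along trajectories is classical, also for games \cite{LS,BCD}.
For continuous dynamics, viability theory yields \emph{some} monotone trajectory of the \emph{convexified} system \cite[Ch.~4]{CLSW}, but our examples show that the controller may be unable to realize it.
Non-Lipschitz rates for differentiable barriers are studied in \cite{Konda}.
In the uniqueness theory of HJ-PDEs, Osgood-type conditions are known to suffice \cite{CIL87}, and regularity of a solution can be traded against regularity of the equation \cite[Sec.~5.A]{CIL92}.
The special cases listed after Definition \ref{def:defect} are counterparts of those results.
To our knowledge, the characterization for continuous dynamics, the optimal constant \eqref{eq:kappa}, and the well-posed counter-example are new.

As for methods, obtaining sampled feedback from a regularized nonsmooth function follows \cite{KS,CLSS}.
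Enclosing a system in a nearby Lipschitz one is a device from converse Lyapunov theory \cite{CLS}; see also \cite{Khlopin} on small perturbations of non-Lipschitz control problems.
Our counter-examples use the obstruction to relaxation found by Pli\'s \cite{Plis}.
The second also uses Beck's flows that pause on a Cantor set \cite{Beck}, which underlie a non-uniqueness example of Crandall and Lions \cite{CL}.

\section{Problem Setting and Preliminaries}

We study the system
\begin{equation}\label{eq:dyn}
\dot\xs=f(\xs,\us,\ds),
\end{equation}
where $f:\Rn\times\U\times\D\to\Rn$ is continuous.
The control set $\U$ and the disturbance set $\D$ are nonempty compact subsets of Euclidean spaces.
A \emph{trajectory} is a locally absolutely continuous solution of \eqref{eq:dyn} for some measurable signals $\us$ and $\ds$.
The following are assumed throughout.
\begin{itemize}
\item[(A1)] Each set $f(x,u,\D)$ is convex.
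\item[(A2)] Each trajectory on an interval $[0,T)$ with $T<\infty$ is bounded.
\end{itemize}
No convexity is assumed in the control.
By Carath\'eodory's theorem and (A2), trajectories exist and extend to $\Rge$, though they need not be unique.

The system is \emph{undisturbed} if $\D$ is a single point, in which case (A1) is automatic and we write $f(x,u)$.
It is \emph{well-posed} if it is undisturbed and each initial state $x$ and measurable $\us$ give exactly one trajectory $\xs_x^\us$.
The systems of \cite{HFH} are well-posed and satisfy (A2).

\begin{definition}[Rate]
A \textup{rate} is a continuous function $\al:\Rge\to\Rge$ with $\al(r)>0$ for $r>0$.
\end{definition}

Every class $\K$ function is a rate, as is its sum with a positive constant.
Let $\bt_\al(r,\cdot)$ solve $\dot y=-\al(y)$, $y(0)=r$, until it reaches zero, and let it equal zero from then on.
As long as $\bt_\al(r,t)>0$,
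\begin{equation}\label{eq:tau}
\tau(\bt_\al(r,t))=\tau(r)-t,\quad \tau(r):=\int_1^r\frac{\mathrm{d}s}{\al(s)}.
\end{equation}
Thus $\bt_\al$ is well defined and non-decreasing in $r$.

\begin{definition}[Modulus]
A \textup{modulus} is a continuous, concave, non-decreasing function $\om:\Rge\to\Rge$ that vanishes exactly at $0$.
It is \textup{Osgood} if $G_\om(r)=\infty$ for $r>0$, in which case we read \eqref{eq:kappa} as $\kappa(\om,\sg)=0$.
\end{definition}

A \emph{gauge} on an open set is a positive function that is bounded away from zero on each compact subset.
For a ball $B$, we write $kB$ for the concentric ball with $k$ times the radius.

In what follows, $h:\Rn\to\Rge$ is continuous and $\Sf=\{x\mid h(x)>0\}$.
As in \cite{HFH}, a function that changes sign is handled by passing to $\max\{0,h\}$.

\section{The Barrier Guarantee}

When the input does not determine the trajectory, the controller must observe the state, and a safety guarantee must cover every trajectory that can result.

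\begin{definition}[Controller]\label{def:controller}
A \textup{controller} is a rule which, at each sampling time $t_j$ starting from $t_0=0$, uses the state history on $[0,t_j]$ to choose a time $t_{j+1}>t_j$ and an input $u_j\in\U$ to hold on $[t_j,t_{j+1})$.
Its closed-loop trajectories are defined on $[0,\sup_j t_j)$.

Given $h$ and a rate $\al$, the controller \textup{enforces the level} $r\ge0$ from $x$ on an interval $I$ if every closed-loop trajectory from $x$ is defined and satisfies
\begin{equation}\label{eq:enforce}
h(\xs(t))\ge\bt_\al(r,t)
\end{equation}
at each $t\in I$ for which $\bt_\al(r,t)>0$.
\end{definition}

In particular, sampling times may not accumulate while the bound is positive.
A controller that enforces one level also enforces all lower levels.

\begin{definition}[Barrier Guarantee]\label{def:bg}
The function $h$ provides the \textup{Barrier Guarantee} with respect to a rate $\al$ if, for all $x\in\Sf$ and $\theta\in[0,1)$, some controller enforces the level $\theta h(x)$ from $x$ on $\Rge$.
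\end{definition}

If $\int_0^1\mathrm{d}s/\al(s)=\infty$, as for locally Lipschitz class $\K$ rates, then $\bt_\al(r,\cdot)$ stays positive for $r>0$ and the guarantee makes $\Sf$ control invariant.
The definition in \cite{HFH} asks for a measurable signal instead of a controller.
For well-posed systems and the rates considered there, the two definitions agree (Corollary \ref{cor:openloop}).

The simplest controllers are static.
A \emph{sample-and-hold feedback} consists of a map $k:\Sf\to\U$ and a gauge $\delta$ on $\Sf$ such that all trajectories from $x\in\Sf$ with constant input $k(x)$ stay in $\Sf$ on $[0,\delta(x)]$.
It acts by $u_j=k(\xs(t_j))$ and $t_{j+1}=t_j+\delta(\xs(t_j))$.

\section{Viscosity CBFs and Control Barrier Value Functions}

\subsection{Viscosity CBFs and regular viscosity CBFs}

Define the Hamiltonian
\begin{equation*}
H(x,\lambda)=\max_{u\in\U}\min_{d\in\D}\lambda\cdot f(x,u,d).
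\end{equation*}
A continuous function $w$ satisfies $H(x,\nabla w)\ge-c(x)$ \emph{in the viscosity sense} on an open set if $H(x,\nabla\ph(x))\ge-c(x)$ whenever $\ph$ is $C^1$ and $w-\ph$ has a local maximum at a point $x$ of that set.

\begin{definition}[Viscosity CBF; cf. \cite{HFH}]
The function $h$ is a \textup{viscosity CBF} with respect to a rate $\al$ if $H(x,\nabla h)\ge-\al(h(x))$ in the viscosity sense on $\Sf$.
\end{definition}

\begin{definition}[Regular viscosity CBF]\label{def:regular}
The function $h$ is a \textup{regular viscosity CBF} with respect to a rate $\al$ if the following holds for all $z\in\Sf$ and $c>\al(h(z))$.
On some open ball centered at $z$, the function $h$ is a uniform limit of Lipschitz functions $w$ that satisfy $H(x,\nabla w)\ge-c$ there in the viscosity sense.
\end{definition}

The Lipschitz constants need not be bounded.
Since $H$ is continuous, viscosity inequalities pass to uniform limits \cite[Prop.~II.2.2]{BCD}.
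Letting $c\downarrow\al(h(z))$ shows that a regular viscosity CBF is indeed a viscosity CBF.

\subsection{The defect}

\begin{definition}[Defect]\label{def:defect}
The pair $(f,h)$ has \textup{defect at most} $\kappa\in\Rge$ if each point of $\Sf$ has a neighborhood $N$ and moduli $\om,\sg$ with $\kappa(\om,\sg)\le\kappa$ such that
\begin{align}
\frac{y-x}{|y-x|}\cdot\big(f(y,u,d)-f(x,u,d)\big)&\le\om(|y-x|),\label{eq:omega}\\
|h(y)-h(x)|&\le\sg(|y-x|)\label{eq:sigma}
\end{align}
for all distinct $x,y\in N$ and all $u\in\U$, $d\in\D$.
\end{definition}

Condition \eqref{eq:omega} is one-sided, and the moduli may vary from point to point.
The defect is zero if one of the following holds near each point of $\Sf$.
\begin{itemize}
\item \eqref{eq:omega} holds with an Osgood modulus. This covers Lipschitz and one-sided Lipschitz dynamics, with any continuous $h$.
\item $h$ is Lipschitz. Here $f$ can be any continuous function, since $r/G_\om(r)\le\om(r)\to0$.
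\item $h$ is $a$-H\"older and $f$ is $b$-H\"older in $x$, uniformly in $(u,d)$, with $a+b>1$.
\end{itemize}
For the last case, if $\sg(r)=L_hr^a$ and $\om(r)=L_fr^b$ with $b<1$, then
\begin{equation}\label{eq:holder}
\sg(r)/G_\om(r)=(1-b)L_fL_h\,r^{a+b-1}.
\end{equation}

\begin{example}
Let $\dot\xs=\sqrt{|\xs|}+\us+\ds$ with $\U=\{-2,2\}$ and $\D=[-1,1]$, and let $h(x)=\max\{0,1-|x|\}$.
On $\Sf$ we have $H(x,\lambda)=\lambda\sqrt{|x|}+|\lambda|\ge0$, so $h$ is a viscosity CBF for every rate.
No Osgood modulus satisfies \eqref{eq:omega} near $0$, but the defect is zero because $h$ is Lipschitz.
\end{example}

\subsection{Control barrier value functions}

In \cite{HFH}, the CB-VF is specified through the equation
\begin{equation}\label{eq:oldcbvf}
\bt_\al(v(x,T),T)=\sup_{\us}\min_{t\in[0,T]}\bt_\al\big(h(\xs_x^\us(t)),T-t\big).
\end{equation}
This does not determine $v$ if $\bt_\al$ reaches zero in finite time, so we use an explicit form.

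\begin{definition}[CB-VF]
The \textup{CB-VF} of $h$ and $\al$ assigns to $(x,T)\in\Rn\times\Rge$ the supremum $v(x,T)$ of the levels that controllers can enforce from $x$ on $[0,T]$.
\end{definition}

Taking $t=0$ in \eqref{eq:enforce} gives $0\le v(x,T)\le h(x)$.

\begin{lemma}\label{lem:consistent}
If the system is well-posed and $\al$ is locally Lipschitz class $\K$, then $v$ is the function specified by \eqref{eq:oldcbvf}.
\end{lemma}
\begin{proof}
Let $J(\us)\in[0,\bt_\al(h(x),T)]$ denote the minimum in \eqref{eq:oldcbvf}.
Each $\bt_\al(\cdot,t)$ is continuous and strictly increasing, and $\bt_\al(\bt_\al(r,t),T-t)=\bt_\al(r,T)$.
Hence $J(\us)\ge\bt_\al(r,T)$ if and only if $\xs_x^\us$ satisfies \eqref{eq:enforce} on $[0,T]$.
A controller from $x$ whose trajectory is defined on $[0,T]$ amounts to a piecewise constant signal.
So $\bt_\al(v(x,T),T)$ is the supremum of $J$ over such signals.

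Any measurable $\us$ is an a.e. limit on $[0,T]$ of piecewise constant signals $\us_i$.
Stop $\xs_x^{\us_i}$ when its distance from $\xs_x^\us$ first equals $1$.
The stopped curves are equi-Lipschitz.
By dominated convergence and uniqueness, each subsequential limit agrees with $\xs_x^\us$ up to the limiting stopping time.
Thus $\xs_x^{\us_i}\to\xs_x^\us$ uniformly on $[0,T]$, and $J(\us_i)\to J(\us)$.
\end{proof}

\section{Main Theoretical Results}

Our first theorem bounds the increase in rate needed to make a viscosity CBF regular.

\begin{theorem}\label{thm:defect}
Let $h$ be a viscosity CBF with respect to a rate $\al$, and let $(f,h)$ have defect at most $\kappa$.
Then $h$ is a regular viscosity CBF with respect to $\al+\kappa$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:defect}.
\end{proof}

The second extends Theorem 2 of \cite{HFH}.
The equivalence of its first four statements needs no assumption on moduli.

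\begin{theorem}\label{thm:main}
Let $f$ be continuous and satisfy (A1)--(A2), let $\al$ be a rate, and let $h:\Rn\to\Rge$ be continuous.
Statements 1--4 below are equivalent.
\begin{enumerate}
\item $h$ is a regular viscosity CBF w.r.t. $\al$.
\item The CB-VF of $h$ and $\al$ satisfies $v(\cdot,T)=h$ for all $T\ge0$.
\item $h$ provides the Barrier Guarantee w.r.t. $\al$.
\item For all $\theta\in[0,1)$ and $R>0$, a single sample-and-hold feedback enforces the level $\theta h(x)$ on $\Rge$ from every $x$ with $0<h(x)\le R$.
\end{enumerate}
They imply statements 5 and 6, which are equivalent to each other.
\begin{enumerate}
\item[5)] $h$ is a viscosity CBF w.r.t. $\al$.
\item[6)] $h$ is a viscosity solution on $\Rn$ of
\begin{equation*}
-\min\{H(x,\nabla h)+\al(h),0\}=0.
\end{equation*}
\end{enumerate}
If $(f,h)$ has defect zero, all six statements are equivalent.
\end{theorem}
\begin{proof}
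See Appendix \ref{app:main}.
\end{proof}

The implication $3\to1$ is a converse theorem: whenever the guarantee holds, Lipschitz functions certify it locally, however rough $f$ and $h$ are.
The implication $3\to4$ says that controllers with memory, chosen separately for each initial state, achieve no more than static feedback.

\begin{corollary}\label{cor:defect}
If $h$ is a viscosity CBF w.r.t. a rate $\al$ and $(f,h)$ has defect at most $\kappa$, then $h$ provides the Barrier Guarantee w.r.t. $\al+\kappa$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:defect} with Theorem \ref{thm:main} for the rate $\al+\kappa$.
\end{proof}

\begin{corollary}\label{cor:openloop}
Let the system be well-posed and let $\al$ be locally Lipschitz class $\K$.
Then statements 1--4 are equivalent to the guarantee of \cite{HFH}: for all $x\in\Sf$ and $\theta\in[0,1)$, some measurable $\us$ gives $h(\xs_x^\us(t))\ge\bt_\al(\theta h(x),t)$ for all $t\ge0$.
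In particular, Theorem 2 of \cite{HFH} holds with its original definitions whenever $(f,h)$ has defect zero.
\end{corollary}
\begin{proof}
Assume statement 3, and take $\theta>0$ without loss of generality.
The bound never vanishes, so the closed-loop input is defined on $\Rge$ and is the required signal.
Conversely, such signals make the right side of \eqref{eq:oldcbvf} at least $\bt_\al(\theta h(x),T)$ for every $\theta<1$.
Lemma \ref{lem:consistent} then gives statement 2.
\end{proof}

\section{Sharpness of the Regularity Threshold}

The constant in Theorem \ref{thm:defect} and Corollary \ref{cor:defect} cannot be lowered for any pair of moduli.
This is so even without disturbances and with a two-sided bound on $f$.

\begin{theorem}\label{thm:sharp}
Let $\om,\sg$ be moduli and let $0<c<\kappa(\om,\sg)\le\infty$.
There are an undisturbed system on $\R^3$ and a continuous $h\ge0$ with the following properties.
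\begin{enumerate}
\item $|f(y,u)-f(x,u)|\le\om(|y-x|)$ everywhere, and \eqref{eq:sigma} holds near each point.
\item Each initial state and piecewise constant input give exactly one trajectory.
\item $h$ is a viscosity CBF w.r.t. every rate.
\item $h$ does not provide the Barrier Guarantee w.r.t. any rate $\al$ with $\al(0)<c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

With a somewhat rougher $h$, the equivalence fails even when trajectories are unique for all measurable inputs.

\begin{theorem}\label{thm:cantor}
Let $\om$ be a non-Osgood modulus and let $\gamma\in(0,1)$.
There are a well-posed system on $\R^2$ with $\U=\{-1,1\}$ and a continuous $h\ge0$ with $\Sf\ne\emptyset$ having the following properties.
\begin{enumerate}
\item On each bounded set, for some constant $C$,
\begin{align*}
|f(y,u)-f(x,u)|&\le C\om(|y-x|),\\
|h(y)-h(x)|&\le C\,G_\om(|y-x|)^\gamma.
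\end{align*}
\item $h$ is a viscosity CBF w.r.t. every rate.
\item Every trajectory lies outside $\Sf$ at all sufficiently large times.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:cantor}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix moduli $\om,\sg$ and a locally Lipschitz class $\K$ function $\al$.
\begin{enumerate}
\item The six statements of Theorem \ref{thm:main} are equivalent for all $f,h$ satisfying \eqref{eq:omega}--\eqref{eq:sigma} near each point if and only if $\kappa(\om,\sg)=0$.
For H\"older moduli with exponents $a,b\in(0,1]$, this means $a+b>1$.
\item They are equivalent for all continuous $h\ge0$ and all well-posed systems whose modulus on each bounded set is a multiple of $\om$ if and only if $\om$ is Osgood.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}.
Necessity follows from Theorems \ref{thm:sharp} and \ref{thm:cantor}, respectively.
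The H\"older case follows from \eqref{eq:holder} and the fact that linear moduli are Osgood.
\end{proof}

\begin{remark}
For $a+b=1$, the worst-case increase in rate is exactly $aL_fL_h$, by \eqref{eq:holder}.
For $a+b<1$, Theorem \ref{thm:cantor} with $\gamma=a/(1-b)$ gives a well-posed counter-example.
We do not settle whether a counter-example with $a+b=1$ can have unique trajectories for all measurable inputs.
Theorem \ref{thm:sharp} gives uniqueness only for piecewise constant inputs, which are those that controllers produce.
\end{remark}

\section{Conclusion}

For continuous systems satisfying (A1)--(A2), time-invariance of the CB-VF always characterizes the Barrier Guarantee, and so does local approximation by Lipschitz solutions of the CBF inequality.
The viscosity inequality alone can understate the achievable decay rate, by at most $\kappa(\om,\sg)$ and in the worst case by exactly this amount.
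A locally Lipschitz viscosity CBF is therefore a valid certificate for any such system, while a rougher one must be checked against the modulus of the dynamics.

\appendix

\subsection{Proof of Theorem \ref{thm:defect}}\label{app:defect}

We regularize by a sup-convolution whose kernel is adapted to $\om$.

\begin{lemma}\label{lem:kernel}
Let $N$ be an open set on which \eqref{eq:omega} holds.
Let $g:N\to\R$ have modulus $\sg$ and satisfy $H(x,\nabla g)\ge-c$ in the viscosity sense, where $c$ is constant.
Let $K\subset N$ be a closed ball, and let $\mu>\kappa(\om,\sg)$ and $\eta>0$.
Then there are $\delta>0$ and a Lipschitz function $w$ on a neighborhood of $K$, with $g\le w\le g+\eta$, such that the following holds.
For each $x\in K$ there is a $u\in\U$ for which every trajectory from $x$ with constant input $u$ satisfies
\begin{equation}\label{eq:step}
w(\xs(t))\ge w(x)-(c+\mu)t,\quad t\in[0,\delta].
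\end{equation}
\end{lemma}
\begin{proof}
Fix $\mu'\in(\kappa(\om,\sg),\mu)$ and a closed ball $K'\subset N$ containing $K$ in its interior.
By \eqref{eq:kappa}, there is an $r>0$ such that $\sg(r)<\mu'G_\om(r)$, $\sg(r)\le\eta$, and the closed $r$-neighborhood of $K'$ lies in $N$.
By monotone convergence, there is a continuous $\chi:\Rge\to[0,1]$, vanishing near $0$, for which
\begin{equation*}
\Phi(s):=\mu'\int_0^s\frac{\chi(p)}{\om(p)}\dee p
\end{equation*}
satisfies $\Phi(r)>\sg(r)$.
Fix $r'<r$ with $\Phi(r')>\sg(r)$.
The function $\Psi:=\Phi(|\cdot|)$ is $C^1$ and Lipschitz on $\Rn$.
For $x\in K'$, set
\begin{equation*}
w(x)=\max_{|y-x|\le r}\big(g(y)-\Psi(y-x)\big).
\end{equation*}
Then $g\le w\le g+\sg(r)$.
Points $y$ with $|y-x|\ge r'$ give a value below $g(x)$, so every maximizer $y$ has $|y-x|<r'$.
Such a $y$ is admissible for any $x'\in K'$ with $|x'-x|\le r-r'$, and therefore
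\begin{equation}\label{eq:touch}
w(x')-w(x)\ge\Psi(y-x)-\Psi(y-x').
\end{equation}
As $K'$ is convex, it follows that $w$ is Lipschitz.

Let $x\in K$, let $y$ be a maximizer, and put $\lambda=\nabla\Psi(y-x)$.
The function $g-\Psi(\cdot-x)$ has a local maximum at $y$.
Hence some $u\in\U$ has $\lambda\cdot f(y,u,d)\ge-c$ for all $d\in\D$.
By \eqref{eq:omega}, or trivially if $y=x$,
\begin{align*}
&\lambda\cdot\big(f(y,u,d)-f(x,u,d)\big)\\
&\qquad\le\Phi'(|y-x|)\,\om(|y-x|)\le\mu'.
\end{align*}
So $\lambda\cdot f(x,u,d)\ge-c-\mu'$ for all $d$.

Both $f$ and $\nabla\Psi$ are bounded and uniformly continuous on compact sets.
Thus there is a $\delta>0$, independent of $x$, $y$, and $u$, such that on $[0,\delta]$ each trajectory from $x$ with input $u$ stays in $K'$, stays within $r-r'$ of $x$, and satisfies
\begin{equation*}
\nabla\Psi(y-\xs(t))\cdot\dot\xs(t)\ge-c-\mu\quad\text{a.e.}
\end{equation*}
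Integrating and using \eqref{eq:touch} gives \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:defect}]
Let $z\in\Sf$ and $\ep>0$, and put $c=\al(h(z))+\ep$.
Choose an open neighborhood $N\subset\Sf$ of $z$ as in Definition \ref{def:defect} on which $\al(h)\le c$, and a closed ball $K\subset N$ centered at $z$.
For each $\eta>0$, Lemma \ref{lem:kernel} with $g=h$ and $\mu=\kappa+\ep$ gives a Lipschitz $w$ within $\eta$ of $h$ on $K$.

Suppose $w-\ph$ has a local maximum at an interior point $x$ of $K$.
Take $u$ as in \eqref{eq:step} and any constant disturbance $d$.
For small $t$, a corresponding trajectory satisfies $\ph(\xs(t))-\ph(x)\ge-(c+\mu)t$.
Hence $\nabla\ph(x)\cdot f(x,u,d)\ge-c-\mu$.
Thus $H(x,\nabla w)\ge-(\al(h(z))+\kappa+2\ep)$ in the viscosity sense on the interior of $K$.
Since $\ep$ is arbitrary and $K$ does not depend on $\eta$, the theorem follows.
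\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We first patch the local approximations together.

\begin{lemma}\label{lem:glue}
Let $h$ be a regular viscosity CBF w.r.t. $\al$, and let $\ep$ be a gauge on $\Sf$.
There are a function $w$ on $\Sf$ with $h\le w\le h+\ep$ and a sample-and-hold feedback $(k,\delta)$ such that every trajectory from $x\in\Sf$ with input $k(x)$ satisfies
\begin{equation}\label{eq:glue}
w(\xs(t))\ge w(x)-\big(\al(h(x))+\ep(x)\big)t
\end{equation}
for $t\in[0,\delta(x)]$.
\end{lemma}
\begin{proof}
For $z\in\Sf$, choose $e>0$ with $\ep\ge4e$ near $z$, and put $c=\al(h(z))+e$.
Then choose an open ball $B$ centered at $z$, of radius $\rho\le\frac16\min\{1,\dist(z,\Rn\setminus\Sf)\}$, so small that on $3B$ we have $\ep\ge4e$, we have $c\le\al(h)+2e$, and the approximation in Definition \ref{def:regular} holds with this $c$.

Write $\Sf$ as a locally finite union of compact sets, and cover each by finitely many of these balls centered in it.
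This gives a cover of $\Sf$ by balls $B_i$, with data $\rho_i,e_i,c_i$.
By the bound on the radii, each compact subset of $\Sf$ meets only finitely many of the balls $3B_i$.

Let $M_i\ge1$ bound $|f|$ on $3B_i$, and set
\begin{equation*}
\eta_i=e_i\min\Big\{1,\frac{\rho_i}{2M_i}\Big\},\quad
\psi_i=\frac{2\eta_i}{\rho_i}\dist(\cdot,B_i).
\end{equation*}
The function $\psi_i$ has Lipschitz constant at most $e_i/M_i$.
Adding a constant to an approximant from Definition \ref{def:regular}, we obtain a Lipschitz $g_i$ on $3B_i$ with $h\le g_i\le h+\eta_i/2$ and $H(x,\nabla g_i)\ge-c_i$.

By uniform continuity, $f$ has some modulus $\om$ in $x$ on $3B_i$, and $\kappa(\om,\sg)=0$ for linear $\sg$.
So Lemma \ref{lem:kernel} applies to $g_i$ with $K=\overline{2B_i}$, $\mu=e_i$, and $\eta=\eta_i/2$.
It gives $w_i$ and $\delta_i$ with $h\le w_i\le h+\eta_i$ on $2B_i$.
Define
\begin{equation*}
w(x)=\max\{w_i(x)-\psi_i(x)\mid x\in2B_i\}.
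\end{equation*}
Then $w\le h+\ep$, and $w\ge h$ because the $B_i$ cover $\Sf$.

For $x\in\Sf$, select a maximizing index $i$.
Since $w(x)\ge h(x)$, we have $\psi_i(x)\le\eta_i$, that is, $\dist(x,B_i)\le\rho_i/2$.
Let $k(x)$ be the input that Lemma \ref{lem:kernel} provides for $w_i$ at $x$, and let $\delta(x)=\min\{\delta_i,\rho_i/(4M_i)\}$.
By local finiteness, $\delta$ is a gauge.
On $[0,\delta(x)]$ each trajectory from $x$ with input $k(x)$ stays in $2B_i$, so
\begin{equation*}
w(\xs(t))\ge(w_i-\psi_i)(\xs(t))\ge w(x)-(c_i+2e_i)t.
\end{equation*}
Finally, $c_i+2e_i\le\al(h(x))+4e_i\le\al(h(x))+\ep(x)$.
\end{proof}

For the converse direction, we show that a controller meeting an open constraint on a finite horizon can be made to tolerate small perturbations.
A \emph{$\rho$-trajectory} is a solution of $\dist(\dot\xs,f(\xs,\us,\D))\le\rho$.

We use the following standard compactness property \cite[Ch.~4.1]{CLSW}, \cite[Ch.~1.4]{AC}, which is the only place where (A1) enters.
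Let $f$ be bounded and let $\rho_i\to0$.
Then any sequence of $\rho_i$-trajectories on a compact interval, with a common constant input and convergent initial states, has a subsequence converging uniformly to a $0$-trajectory.
By Filippov's selection lemma, $0$-trajectories are trajectories.

Let $O$ be relatively open in $[0,T]\times\Rn$.
We say that a controller \emph{$\rho$-wins} from $(t,y)$ if each of its closed-loop $\rho$-trajectories starting from $y$ at time $t$ reaches time $T$ after finitely many samples and has its graph over $[t,T]$ in $O$.

\begin{lemma}\label{lem:robust}
Let $f$ be bounded, and suppose some controller $0$-wins from $(0,x)$.
Then there is a $\rho>0$ such that, for each $x'$ with $|x'-x|<\rho$, some controller $\rho$-wins from $(0,x')$.
\end{lemma}
\begin{proof}
Call $(t,y)$ \emph{robust} if there is a $\rho>0$ such that some controller $\rho$-wins from each $(t,y')$ with $|y'-y|<\rho$.
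Every point of $O$ with $t=T$ is robust.

Let $t<t'\le T$ and $u\in\U$.
Suppose that all trajectories from $(t,y)$ with input $u$ have their graphs over $[t,t']$ in $O$ and end at robust points.
We claim that $(t,y)$ is then robust.
By the compactness property, the endpoints form a compact set.
Cover it by finitely many of the open balls given by robustness, and let $\rho'$ be the least of their radii.
By the compactness property again, for small $\rho\le\rho'$ all $\rho$-trajectories with input $u$ that start within $\rho$ of $y$ have their graphs in $O$ and end in the union of these balls.
Holding $u$ until $t'$ and then switching to a winning controller proves the claim.

Now suppose $(0,x)$ is not robust, and run the given controller.
Whenever $(t_j,\xs(t_j))$ is not robust, the claim with $u=u_j$ and $t'=\min\{t_{j+1},T\}$ gives a continuation that ends at a non-robust point.
That point lies in $O$, so $t_{j+1}<T$.
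Repeating this produces a closed-loop trajectory with infinitely many samples before $T$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
($1\to4$)
We may assume $\theta>0$.
With $\tau$ as in \eqref{eq:tau}, define for $r>0$
\begin{align*}
m(r)&=\min\{\tau(s)-\tau(\theta s)\mid\min\{r,R\}\le s\le R\},\\
P(r)&=\tau(r)-\int_0^r\min\Big\{\frac{m(s)}{R},\frac{1}{2\al(s)}\Big\}\dee s.
\end{align*}
The function $m$ is positive, continuous, and non-decreasing.
Hence $P$ is $C^1$, with $P<\tau$ and $0<P'<1/\al$.
For $r\le R$ we also have $P(r)\ge\tau(r)-m(r)\ge\tau(\theta r)$.

By the strict inequalities and compactness, there is a gauge $\ep_0$ on $(0,\infty)$, constant on each interval $[2^i,2^{i+1})$, such that $\ep_0(r)\le r/2$ and
\begin{align}
P(r+\ep_0(r))&\le\tau(r),\label{eq:P1}\\
(\al(r)+\ep_0(r))P'(s)&\le1\quad\text{if }|s-r|\le\ep_0(r).\label{eq:P2}
\end{align}
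Apply Lemma \ref{lem:glue} with $\ep=\ep_0\circ h$.
Decrease $\delta$, keeping it a gauge, so that $(\al(h)+\ep)\delta\le\ep$.
The right side of \eqref{eq:glue} then stays within $\ep(x)$ of $h(x)$.
So \eqref{eq:P2} gives $P(w(\xs(t)))\ge P(w(x))-t$ for $t\in[0,\delta(x)]$.

Consider a closed-loop trajectory from $x$, where $0<h(x)\le R$.
Chaining the last inequality over the sampling intervals and using \eqref{eq:P1}, we get
\begin{align*}
\tau(h(\xs(t)))&\ge P(w(\xs(t)))\ge P(w(x))-t\\
&\ge P(h(x))-t\ge\tau(\theta h(x))-t
\end{align*}
for all $t<t_\infty:=\sup_jt_j$.
By \eqref{eq:tau}, this yields \eqref{eq:enforce} with $r=\theta h(x)$.

It remains to exclude the case in which $t_\infty<\infty$ and $\ell:=\bt_\al(\theta h(x),t_\infty)>0$.
In that case the trajectory is bounded by (A2) and lies in $\{h\ge\ell\}$, so it stays in a compact subset of $\Sf$.
There $\delta$ is bounded away from zero, contradicting $t_\infty<\infty$.

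($4\to3\to2$)
These follow from the definitions and from $0\le v(\cdot,T)\le h$.

($2\to1$)
Fix $z\in\Sf$ and $c>\al(h(z))$.
Choose $c'\in(\al(h(z)),c)$ and put $e=c-c'$.
Choose $\zeta\in(0,h(z)/3)$ such that $\al<c'$ on $[h(z)-3\zeta,h(z)+3\zeta]$.
Let $B$ be an open ball centered at $z$, of radius $\rho_0$, on which $|h-h(z)|\le\zeta$.
Let $M\ge1$ bound $|f|$ on $3B$, and put $T=\min\{\rho_0/M,\zeta/c'\}$.
Fix any $\eta$ with $0<\eta\le\min\{\zeta,eT/10\}$.
It suffices to construct a Lipschitz $w$ such that $|w-h|\le3\eta$ and $H(x,\nabla w)\ge-c$ on $B$.

\emph{Step 1: a perturbed guarantee.}
For $x\in\overline B$, statement 2 gives a controller that enforces the level $h(x)-\eta/2$ on $[0,T]$.
On that interval,
\begin{equation*}
\bt_\al(h(x)-\eta/2,t)\ge h(x)-\eta/2-c't>0.
\end{equation*}
So this controller $0$-wins from $(0,x)$ for the set
\begin{equation*}
O=\{(t,y)\mid h(y)+c't>h(x)-\eta\}.
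\end{equation*}

Trajectories from $\overline B$ stay in $\overline{2B}$ up to time $T$.
We may therefore compose $f$ and $h$ with the projection of the state onto $\overline{3B}$.
This makes both bounded and uniformly continuous, and it changes neither these trajectories nor the assertion to be proved.

Apply Lemma \ref{lem:robust} at each $x\in\overline B$, and shrink the resulting ball so that $|h-h(x)|<\eta$ on it.
A finite subcover gives a single $\rho>0$ with the following property.
From each $x\in\overline B$ there is a controller whose closed-loop $\rho$-trajectories all reach $T$ after finitely many samples and satisfy
\begin{equation}\label{eq:perturbed}
h(\xs(t))+c't>h(x)-2\eta,\quad t\in[0,T].
\end{equation}

\emph{Step 2: a Lipschitz game.}
Mollifying in $x$ gives bounded continuous functions $\hat f$ and $\hat h$ that are Lipschitz in $x$, uniformly in $(u,d)$, with $|\hat f-f|\le\rho/2$ and $|\hat h-h|\le\eta$.
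Consider the system
\begin{equation}\label{eq:game}
\dot\xs=\hat f(\xs,\us,\ds)+\mathbf p,\quad|\mathbf p|\le\rho/2,
\end{equation}
in which an adversary chooses the measurable signal $\mathbf a=(\ds,\mathbf p)$.
Its solutions are unique, and they are $\rho$-trajectories.

A \emph{strategy} $\Gamma$ with horizon $L\in[0,T]$ chooses $u_j$ and $t_{j+1}>t_j$ from the restriction of $\mathbf a$ to $[0,t_j)$, and reaches $L$ after finitely many samples for every $\mathbf a$.
With $\xs$ the solution of \eqref{eq:game} from $x$, define
\begin{align*}
J&=\min_{t\in[0,L]}\big(\hat h(\xs(t))+c't\big)-e(T-L),\\
w(x)&=\sup_{L,\Gamma}\,\inf_{\mathbf a}J.
\end{align*}
The input determined by $\Gamma$ and $\mathbf a$ does not depend on $x$.
Hence $w$ is Lipschitz, by Gr\"onwall's inequality.

Taking $t=0$ gives $w\le\hat h\le h+\eta$.
For fixed $x\in B$, the controller of Step 1 defines a strategy with horizon $T$, because the past of $\mathbf a$ determines the past of the state.
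So \eqref{eq:perturbed} gives $w\ge h-3\eta$ on $B$.
Moreover, if $(L,\Gamma)$ is within $\eta$ of optimal at $x\in B$, then
\begin{equation*}
\hat h(x)-e(T-L)\ge w(x)-\eta\ge\hat h(x)-5\eta,
\end{equation*}
and so $L\ge T/2$.

\emph{Step 3: the viscosity inequality.}
We adapt the dynamic programming argument of \cite{ES}.
Suppose that $w-\ph$ has a local maximum at $x\in B$ and that $H(x,\nabla\ph(x))<-c-2\xi$ for some $\xi>0$.
For each $u\in\U$, choose $d_u$ with $\nabla\ph(x)\cdot f(x,u,d_u)<-c-2\xi$, and put $p_u=(f-\hat f)(x,u,d_u)$.

Let the adversary answer each held input $u$ with $(d_u,p_u)$.
Against any strategy, this defines $\mathbf a$ one sampling interval at a time.
The horizon is reached after finitely many samples, since otherwise any extension of $\mathbf a$ would violate the definition of a strategy.
By uniform continuity, there is an $s\in(0,T/2)$ such that, for every strategy with $L\ge T/2$, this answer gives
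\begin{equation}\label{eq:drop}
w(\xs(s))-w(x)\le\ph(\xs(s))-\ph(x)\le-(c+\xi)s.
\end{equation}

Take $(L,\Gamma)$ within $\min\{\eta,\xi s/2\}$ of optimal at $x$, and fix the adversary's answer on $[0,s)$.
The remainder of $\Gamma$, shifted in time by $s$, is a strategy with horizon $L-s$.
For each continuation of $\mathbf a$, its payoff from $\xs(s)$ is at least the payoff of $(L,\Gamma)$ from $x$ minus $(c'+e)s=cs$.
Therefore $w(\xs(s))\ge w(x)-\xi s/2-cs$, which contradicts \eqref{eq:drop}.
This proves statement 1.

($1\to5$)
This was noted after Definition \ref{def:regular}.

($5\leftrightarrow6$)
We argue as in \cite{HFH}.
The left side of the equation is never negative, so the super-solution property is automatic.
The sub-solution property says that $H(x,\nabla h)\ge-\al(h(x))$ in the viscosity sense on all of $\Rn$.
If $h(x)=0$ and $h-\ph$ has a local maximum at $x$, then $\ph$ has a local minimum there, so $\nabla\ph(x)=0$ and the inequality holds.
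What remains is statement 5.

Finally, if the defect is zero, Theorem \ref{thm:defect} gives $5\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Since $\kappa(\om,\sg)>0$, the function $G=G_\om$ is finite.
It is concave, and $G(r)/r\to\infty$ as $r\to0^+$.
For $p,q\ge0$, put $A(p,q)=\om(p+q)-\om(q)$.
Let $\U=\{-1,1\}^2$ and
\begin{align*}
f(x,u)&=\big(1,\ u_1A(|x_2|,|x_3|),\ u_2\big),\\
h(x)&=c\max\{0,\ G(|x_2|)-|x_3|-x_1\}.
\end{align*}
The dynamics grow at most linearly, so (A2) holds.

\emph{Property 1.}
Suppose $|p-\tilde p|\le\rho$ and $|q-\tilde q|\le\rho$.
We show that $A(p,q)-A(\tilde p,\tilde q)\le\om(\rho)$, which by symmetry gives the bound on $f$.
If $q\ge\tilde q$, concavity gives $A(p,q)\le A(p,\tilde q)\le A(\tilde p,\tilde q)+\om(\rho)$.
If $q<\tilde q$, the set $E=[q,q+p]\setminus[\tilde q,\tilde q+\tilde p]$ has measure at most $\max\{\tilde q-q,p-\tilde p\}\le\rho$.
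The difference is then at most $\int_E\om'\le\om(\rho)$, because $\om'$ is non-negative and non-increasing.

The function $h$ has modulus $c(G(r)+2r)$.
Since $r/G(r)\to0$ and $c<\kappa(\om,\sg)$, this is at most $\sg(r)$ for all small $r$.

\emph{Property 2.}
Under a constant input, $\xs_3$ is affine with slope $\pm1$.
The equation for $\xs_2$ then has Lipschitz constant $\om'(|\xs_3(t)|)$ at a.e. $t$.
This constant is locally integrable in $t$, so Gr\"onwall's inequality gives uniqueness.

\emph{Property 3.}
Let $h-\ph$ have a local maximum at $x\in\Sf$, and put $\lambda=\nabla\ph(x)$.
Since $G(r)/r\to\infty$, we must have $x_2\ne0$.
Hence $\lambda_1=-c$ and $|\lambda_2|=c/\om(|x_2|)$, so that
\begin{equation*}
H(x,\lambda)=-c+c\,\frac{A(|x_2|,|x_3|)}{\om(|x_2|)}+|\lambda_3|.
\end{equation*}
If $x_3\ne0$, then $|\lambda_3|=c$.
If $x_3=0$, the fraction equals $1$.
In both cases $H(x,\lambda)\ge0$.

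\emph{Property 4.}
Let $\al(0)<c$.
Choose $r>0$ and $\theta\in(0,1)$ such that $\al<\theta c$ on $[0,r]$.
Then $\bt_\al(\theta r,r/c)>0$.
The state $x=(-r/c,0,0)$ has $h(x)=r$.
Since $A(0,q)=0$, Property 2 shows that every closed-loop trajectory from $x$ has $\xs_2\equiv0$.
If such a trajectory is defined at time $r/c$, then $h(\xs(r/c))=0$.
So no controller enforces the level $\theta r$ from $x$ on $\Rge$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cantor}}\label{app:cantor}

We transport the system $\dot z=1$, $\dot s=u$ by a $C^1$ homeomorphism whose derivative is singular on a Cantor set.

\emph{Construction.}
Let $Z\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\gamma}<1/2$.
We use three standard facts.
The set $Z$ is Lebesgue null.
For some $c_0>0$, every interval of length $\ell$ contains an open interval of length $2c_0\ell$ that misses $Z$.
The Cantor function of $Z$ is $\gamma$-H\"older and locally constant off $Z$.
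Let $F$ be one minus this function, extended by $1$ on $(-\infty,0]$ and by $0$ on $[1,\infty)$.

Since $\om$ is non-Osgood and grows at most linearly, $G=G_\om$ is a concave homeomorphism of $\Rge$.
Its inverse $Q$ is $C^1$, and $Q'=\om\circ Q$ is non-decreasing and vanishes only at $0$.
Put $\Delta=\dist(\cdot,Z)$ and
\begin{gather*}
q(s)=Q(|s|),\qquad Y(z)=\int_0^zQ'(\Delta(p))\dee p,\\
\Theta(z,s)=\big(Y(z)+q(s)z,\ s\big).
\end{gather*}
Both $q$ and $Y$ are $C^1$, and $Y$ is an increasing bijection of $\R$.
The map $\Theta$ is a $C^1$ bijection of $\R^2$.
It is proper, because $|Y(z)+q(s)z|\ge|Y(z)|$, and so it is a homeomorphism.
Its Jacobian determinant $Y'(z)+q(s)$ is positive when $s\ne0$.
At $x=\Theta(z,s)$, define
\begin{align*}
f(x,u)&=\big(Y'(z)+q(s)+q'(s)zu,\ u\big),\\
h(x)&=F(z+|s|).
\end{align*}
By the chain rule, for each measurable $\us$ the curve
\begin{equation}\label{eq:explicit}
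t\mapsto\Theta\Big(z_0+t,\ s_0+\int_0^t\us\Big)
\end{equation}
is a trajectory.

\emph{Well-posedness.}
Let $\xs(t)=\Theta(z(t),s(t))$ be any trajectory on a compact interval.
Then $\xs$ is Lipschitz, $z$ is continuous, and $\dot s=\us$.
The closed set $E=\{t\mid s(t)=0\}$ is null, since $\dot s=0$ a.e. on $E$ while $|\dot s|=1$ a.e.
On each interval of the complement of $E$, the inverse function theorem gives $\dot z=1$.

On $E$ we have $z(t)=Y^{-1}(\xs_1(t))$.
The set $\xs_1(E)$ is null, $Y^{-1}$ is locally Lipschitz off $Y(Z)$, and $Z$ is null.
Hence $z(E)$ is null.
It follows that $z([t,t'])$ has measure at most $t'-t$ whenever $t<t'$.
This image is an interval, so $z$ is $1$-Lipschitz.
Since $\dot z=1$ a.e., the trajectory is \eqref{eq:explicit}.
Thus the system is well-posed and satisfies (A2).

\emph{Property 1.}
Let $x=\Theta(z,s)$ and $\tilde x=\Theta(\tilde z,\tilde s)$ lie in a fixed bounded set, and put $\rho=|x-\tilde x|$.
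Then $z,s,\tilde z,\tilde s$ are bounded and $|s-\tilde s|\le\rho$.
Below, $C\ge1$ denotes constants that do not depend on the two points.
By concavity, $\om(C\rho)\le C\om(\rho)$ and $\rho\le C\om(\rho)$, and likewise for $G$.

Since $Y$ is increasing and $q$ is non-negative and locally Lipschitz,
\begin{align}
&|Y(z)-Y(\tilde z)|+q(s)|z-\tilde z|\nonumber\\
&\qquad\le|x_1-\tilde x_1|+|\tilde z|\,|q(s)-q(\tilde s)|\le C\rho.\label{eq:key}
\end{align}
We bound the change in each of the three terms of the first component of $f$.

The function $Q\circ\Delta$ is locally Lipschitz, with $|(Q\circ\Delta)'|\le Y'$ a.e.
By \eqref{eq:key}, it changes by at most $C\rho$.
So $Y'=\om\circ Q\circ\Delta$ changes by at most $C\om(\rho)$.
The term $q(s)$ changes by at most $C\rho$.

For the third term, $q'(s)=\sgn(s)\,\om(q(s))$ gives $|q'(s)-q'(\tilde s)|\le C\om(\rho)$.
Here we use $|s|,|\tilde s|\le\rho$ when the signs differ.
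Taking $C\ge|z-\tilde z|$, concavity and \eqref{eq:key} also give
\begin{equation*}
|q'(s)|\,|z-\tilde z|\le C\om\big(q(s)|z-\tilde z|/C\big)\le C\om(\rho).
\end{equation*}
These two estimates bound the change in $q'(s)z$ by $C\om(\rho)$, which proves the estimate for $f$.

Between $z$ and $\tilde z$ lies an interval of length $2c_0|z-\tilde z|$ that misses $Z$.
Integrating $Y'$ over its first half gives $|Y(z)-Y(\tilde z)|\ge Q(c_0|z-\tilde z|)$.
By \eqref{eq:key}, we get $|z-\tilde z|\le CG(\rho)$.
Since $|s-\tilde s|\le CG(\rho)$ and $F$ is $\gamma$-H\"older, the estimate for $h$ follows.

\emph{Property 2.}
Let $h-\ph$ have a local maximum at $x=\Theta(z,s)$, and put $\lambda=\nabla\ph(x)$.
We show that $H(x,\lambda)\ge0$.

If $s\ne0$, the input $u=-\sgn(s)$ keeps $z+|s|$, and hence $h$, constant for a short time.
Then $\ph(\xs(t))\ge\ph(x)$ for small $t\ge0$, so $\lambda\cdot f(x,u)\ge0$.
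If $s=0$ and $z\notin Z$, then $h$ is constant near $x$, so $\lambda=0$.
If $s=0$ and $z\in Z$, then $f(x,u)=(0,u)$, so $H(x,\lambda)=|\lambda_2|$.

\emph{Property 3.}
By \eqref{eq:explicit}, every trajectory has $z(t)+|s(t)|\ge1$, and hence $h(\xs(t))=0$, once $t\ge1-z_0$.
The set $\Sf$ is nonempty because $h(\Theta(0,0))=1$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Automat. Control}, vol.~62, 2017.

\bibitem{Mitchell} I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automat. Control}, vol.~50, 2005.

\bibitem{Choi} J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, ``Robust control barrier-value functions for safety-critical control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.

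\bibitem{HFH} D. Hirsch, J. Fern\'andez Fisac, and S. Herbert, ``Viscosity CBFs: Bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory,'' arXiv:2510.09929, 2025.

\bibitem{Hess} M. Hess, M. Kim, D. Hirsch, A. Begzadic, J. Cort\'es, S. Hohmann, and S. Herbert, ``How and why to train your control barrier-value function,'' arXiv:2612.06244, 2026.

\bibitem{LS} P.-L. Lions and P. E. Souganidis, ``Differential games, optimal control and directional derivatives of viscosity solutions of Bellman's and Isaacs' equations,'' \emph{SIAM J. Control Optim.}, vol.~23, 1985.

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

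\bibitem{Konda} R. Konda, A. D. Ames, and S. Coogan, ``Characterizing safety: Minimal control barrier functions from scalar comparison systems,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.

\bibitem{CIL87} M. G. Crandall, H. Ishii, and P.-L. Lions, ``Uniqueness of viscosity solutions of Hamilton-Jacobi equations revisited,'' \emph{J. Math. Soc. Japan}, vol.~39, 1987.

\bibitem{CIL92} M. G. Crandall, H. Ishii, and P.-L. Lions, ``User's guide to viscosity solutions of second order partial differential equations,'' \emph{Bull. Amer. Math. Soc.}, vol.~27, 1992.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{CLSS} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, 1997.

\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, ``Asymptotic stability and smooth Lyapunov functions,'' \emph{J. Differential Equations}, vol.~149, 1998.

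\bibitem{Khlopin} D. V. Khlopin, ``Stability against small noises in control problems with non-Lipschitz right-hand side of the dynamic equation,'' \emph{Avtomat. i Telemekh.}, no.~3, pp.~77--92, 2008.

\bibitem{Plis} A. Pli\'s, ``Trajectories and quasitrajectories of an orientor field,'' \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, vol.~11, 1963.

\bibitem{Beck} A. Beck, ``Uniqueness of flow solutions of differential equations,'' in \emph{Recent Advances in Topological Dynamics}, Lecture Notes in Math., vol.~318. Springer, 1973.

\bibitem{CL} M. G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton-Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol.~277, pp.~1--42, 1983.

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.

\bibitem{ES} L. C. Evans and P. E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, 1984.

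\end{thebibliography}

\end{document}
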